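# The Limits of Efficient Coverage in Partial Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial matrix completion algorithm predicts only those entries that it can predict reliably. Hazan, Kalai, Kanade, Mohri and Sun showed that, from samples of a set $U$ of entries, one can reliably predict $|U|$ entries in polynomial time. They left open whether the maximum coverage can be computed under a rank or max-norm constraint. We show that their guarantee cannot be improved by more than a factor of two, even on patterns that determine almost $n$ times as many entries.

For rank, it is NP-hard to distinguish patterns that determine $n^{2-\eta}$ entries to arbitrarily small error from patterns that determine at most $2|U|\le n^{1+\eta}$ entries to a fixed constant error. For max-norm $K$, we find the error at which the problem becomes easy. The best coverage at error $\gamma$ is efficiently attainable at error $K\sqrt\gamma$. At error $c_\eta K\sqrt\gamma$ the same gap as for rank is NP-hard, and at error $(1-\delta)K\sqrt\gamma$ a polynomial gap can remain. The reductions start from the recent theorems on 4-to-1 games and unique games.

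## 1 Introduction

Matrix completion predicts the missing entries of a low-rank matrix from the revealed ones. How many entries can be predicted depends on where the revealed entries lie. Suppose that each of $n$ users rates a few of $n$ movies. If the ratings form a good expander, they approximately determine nearly all $n^2$ preferences. If the users and movies fall into many tiny groups with no ratings between groups, the same number of ratings determines little beyond themselves.

*Partial matrix completion*, introduced by Hazan et al. [HKK+23], lets the learner abstain. The learner returns a completion together with a confidence matrix $C\in[0,1]^{n\times n}$. Its error is averaged with weights $C$, and it tries to maximize the *coverage* $\|C\|_1$.

Two completions that fit the data differ by a matrix that is small on the revealed entries. So $C$ is safe if every such matrix is also small on $C$. Writing $\|M\|_\mu^2=\mathbb E_{(i,j)\sim\mu}M_{ij}^2$, this gives the program at the center of [HKK+23].

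**Definition 1 (Coverage problem).** Let $\mu$ be a distribution on entries and $\mathcal M$ a class of matrices. Then $\operatorname{cov}(\mu,\beta,\gamma;\mathcal M)$ is the maximum of $\|C\|_1$ over $C\in[0,1]^{n\times n}$ such that
$$\sum_{i,j}C_{ij}M_{ij}^2\le\gamma\|C\|_1\quad\text{for all }M\in\mathcal M\text{ with }\|M\|_\mu^2\le\beta .$$
For $\beta=0$ only the support $U$ of $\mu$ matters, and we write $\operatorname{cov}(U,0,\gamma;\mathcal M)$.

Given samples from the uniform distribution on $U$, the efficient algorithm of [HKK+23] guarantees coverage $|U|$. This is $O(n)$ in both examples above, although the first allows coverage close to $n^2$. Can an efficient algorithm predict far beyond $U$ whenever the pattern permits it?

**Challenges of proving hardness.** It is easy to make one *given* confidence matrix hard to check. For rank one and $C$ equal to the identity, checking is the independent set problem. But the learner chooses $C$, and can ignore the entries that encode a hard instance. A lower bound has to rule out all large $C$ at once, so almost every unrevealed entry must be ambiguous.

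The max-norm adds a second difficulty. It allows vectors of any dimension, so the averaged solutions that fool semidefinite relaxations are legitimate members of the class.

### 1.1 Our contribution

Let $\mathcal M^{\rm rk}_k$ and $\mathcal M^{\max}_K$ be the matrices with entries in $[-1,1]$ that have rank at most $k$ and max-norm at most $K$, respectively.

Call an algorithm *$\varepsilon$-reliable* for a class if the following holds. Given $U$ and the values on $U$ of any $M^\star$ in the class, it returns $\hat M\in[-1,1]^{n\times n}$ and $C$ such that, with probability at least $1-\varepsilon$,
$$\sum_{i,j} C_{ij}(\hat M_{ij}-M^\star_{ij})^2\le\varepsilon\|C\|_1 .$$
Such an algorithm sees all of $U$, so more samples cannot help it. It *stalls* on $U$ if, for $M^\star=0$, it returns $\|C\|_1\le2|U|$ with probability at least $1/2$.

**Corollary 2 (Rank).** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\eta\in(0,1/2)$, $k\ge1$ and $\gamma>0$. Every polynomial-time algorithm that is $10^{-7}\eta$-reliable for $\mathcal M^{\rm rk}_1$ stalls on infinitely many $U$ with
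$$|U|\le n^{1+\eta}\quad\text{and}\quad\operatorname{cov}(U,0,\gamma;\mathcal M^{\rm rk}_k)\ge n^{2-\eta}.$$

**Corollary 3 (Max-norm).** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that the following holds for all $K\ge1$ and $0<\gamma\le c_\eta^2/K^2$. Every polynomial-time algorithm that is $(c_\eta K\sqrt\gamma/20)$-reliable for $\mathcal M^{\max}_K$ stalls on infinitely many $U$ with
$$|U|\le n^{1+\eta}\quad\text{and}\quad\operatorname{cov}(U,0,\gamma;\mathcal M^{\max}_K)\ge n^{2-\eta}.$$

These follow from the reductions for Theorems 13 and 14. The exponent of the gap is optimal, because returning $U$ is already a $2n$-approximation when $\beta=0$ and $\gamma\le1/4$ (Section 3).

The error $K\sqrt\gamma$ is also optimal. The relaxation of [HKK+23] attains the best coverage for error $\gamma$ at error $\frac\pi2K\sqrt\gamma$, by their rounding inequality. We improve $\pi/2$ to $1$ (Proposition 7) and show that no smaller constant is possible unless $\mathsf P=\mathsf{NP}$ (Theorem 15).

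### 1.2 Related work

**Partial matrix completion.** Hazan et al. prove NP-hardness for a variant of the problem of checking a given $C$, in which the matrices are positive semidefinite and have bounded trace. They leave rank and max-norm open. We know of no earlier inapproximability result for coverage under either constraint.

**Completion from fixed patterns.** Error bounds for a given pattern appear in [HSS14, LS13, FNP+19], and Chatterjee [Cha19] gives an asymptotic characterization of the patterns that allow stable recovery. The entrywise squaring in Proposition 7 is the device used in [HSS14, LS13].

**Hardness of matrix completion.** Hardt et al. [HMRW14] and Chawin and Haviv [CH25] show that finding a low-rank completion is hard. In our instances every revealed value is zero, so finding a completion is trivial, and the difficulty lies in deciding where to trust it. Like them, we discretize bounded low-rank matrices with a net.

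**Long codes and games.** We use the composition and influence decoding of [KKMO07] and the invariance principle of [MOO10]. Combining these with $d$-to-1 games to handle constraints that may never be violated follows [DMR09]. It is known that 2-to-1 games yield unique games at a constant loss in completeness; see [BK19]. The idea of randomizing a witness so that it reaches every position comes from Feige and Kilian [FK98]. We need it to reach every *pair* of positions. Our max-norm gadget uses the exponential sums of Gold [Gol68].

## 2 Problem Setup and Preliminaries

The max-norm $\|M\|_{\max}$ is the least $K$ such that $M_{ij}=K\langle u_i,u'_j\rangle$ for vectors in a Euclidean unit ball. The quantity $\operatorname{cov}$ increases with $\gamma$, and decreases as $\beta$ or $\mathcal M$ grows.

A distribution $\nu$ on entries, with largest atom $\nu_{\max}$, gives the confidence matrix $\nu/\nu_{\max}$. Its coverage is $1/\nu_{\max}$, and its error on $M$ is $\|M\|_\nu^2$.

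Parameters such as $k,K,\gamma,\eta$ are fixed rational constants. Every $\mu$ that we construct is the empirical distribution of a sequence of polynomial length, as in [HKK+23].

### 2.1 Games

A *game* has vertex sets $V_1,V_2$ and a multiset of constraints, each on the labels of some $v\in V_1$ and $w\in V_2$. Its *value* is the largest fraction of constraints that a labeling $\ell$ satisfies.

In a *4-to-1 game*, constraint $e$ reads $\pi_e(\ell(v))=\ell(w)$, and the fibers of $\pi_e$ have size at most four. In a *translation game* over a finite abelian group $H$, constraint $(v,w,c)$ reads $\ell(w)=\ell(v)+c$.

We use two results from 2026 preprints as black boxes. The second is needed only for Theorem 15.

**Theorem 4 ([FMW26]; see also [Ope26a]).** For every $s>0$ there are fixed alphabets over which it is NP-hard to distinguish 4-to-1 games of value $1$ from those of value at most $s$.

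**Theorem 5 ([Ope26b]; see also [KKMO07] for the translation form).** For every $s>0$ there is a group $H$ over which it is NP-hard to distinguish translation games of value at least $1-s$ from those of value at most $s$.

### 2.2 Influences and Correlation

For a function on a finite product probability space, let $g=\sum_Sg^S$ be its Efron–Stein decomposition, and put
$$\operatorname{Inf}_j^{\le D}(g)=\sum_{S\ni j,\ |S|\le D}\|g^S\|_2^2 .$$
These influences are convex in $g$ and sum to at most $D\|g\|_2^2$. We call $g$ *$(D,\tau)$-regular* if all of them are at most $\tau$.

Let $\Omega_1,\Omega_2$ be finite probability spaces with positive atoms. A linear map $A:L^2(\Omega_2)\to L^2(\Omega_1)$ has *correlation at most $\rho$* if $A1=1$, $A$ preserves means, and $\|Ag\|_2\le\rho\|g\|_2$ whenever $\mathbb Eg=0$. We do **not** require $A$ to preserve nonnegativity.

**Lemma 6.** Fix $A$ with correlation at most $\rho\in(0,1)$, and fix $\zeta>0$. There are $D,\tau$ such that, for every $m$ and every $(D,\tau)$-regular $g:\Omega_2^m\to[0,1]$:

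(a) $\mathbb E\max(0,-A^{\otimes m}g)\le\zeta$;

(b) $\mathbb E[f\cdot A^{\otimes m}g]\le\big(\mathbb Ef\cdot(\mathbb Eg+\zeta)\big)^{1/(1+\sqrt\rho)}+\zeta$ for all $f:\Omega_1^m\to[0,1]$;

(c) $\mathbb Eg\cdot\Pr[A^{\otimes m}g=0]\le\zeta$.

This lemma and the results of Sections 4 and 5 are proved in Appendix A.

## 3 What Efficient Algorithms Achieve

Let $\beta=0$ and $\gamma\le1/4$. The indicator of the rows that miss $U$ has rank and max-norm at most one, and so does the indicator of the columns that miss $U$. A feasible $C$ therefore puts at least half its mass on entries whose row and column both meet $U$. Hence
$$\|C\|_1\le2\min(n,|U|)^2\le2n|U|,$$
and returning $U$ is a $2n$-approximation.

For the max-norm, [HKK+23] replace the constraints of Definition 1 by the linear constraints $\sum C_{ij}M_{ij}\le t\|C\|_1$. Semidefinite programming then solves the program in polynomial time, up to arbitrarily small numerical error.

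**Proposition 7.** For $K\ge1$ and $t=\sqrt\gamma$, the optimum $C$ of this relaxation has $\|C\|_1\ge\operatorname{cov}(\mu,\beta,\gamma;\mathcal M_K^{\max})$. It is feasible for Definition 1 at error $K\sqrt\gamma$.

*Proof.* By Cauchy–Schwarz, every $C$ that is feasible at error $\gamma$ is feasible for the relaxation.

For the second claim, let $M_{ij}=K\langle u_i,u'_j\rangle$ lie in $\mathcal M_K^{\max}$, with $\|M\|_\mu^2\le\beta$. Put
$$M'_{ij}=M_{ij}^2/K=K\langle u_i\otimes u_i,\,u'_j\otimes u'_j\rangle .$$
Since $|M'_{ij}|\le|M_{ij}|$, we have $M'\in\mathcal M_K^{\max}$ and $\|M'\|_\mu^2\le\beta$. The linear constraint for $M'$ is the required bound for $M$. ∎

## 4 The Reduction

### 4.1 Games with Many Partial Solutions

A *partial solution* labels some of the vertices and violates no constraint whose two ends are labeled. Put $\kappa=1/400$. A game is *spread* if it has a random partial solution that labels both $v$ and $w$ with probability at least $\kappa$, for every pair $(v,w)\in V_1\times V_2$, adjacent or not.

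**Proposition 8.** For every $s>0$ there is a group $H$ over which it is NP-hard to distinguish spread translation games from those of value at most $s$.

### 4.2 Gadgets

A *gadget* consists of a set $\Omega$ of size $q$, a rational distribution $P$ on $\Omega^2$, and a random matrix $W\in\mathbb R^{\Omega\times\Omega}$ that vanishes on the support of $P$. The marginals $P_1,P_2$ must have all atoms in $(0,2/q]$.

The *correlation* of the gadget is that of the operator $Ag(x)=\mathbb E_P[g(y)\mid x]$. The gadget is *$(\theta,\alpha)$-separating* if $q^\theta\ge4$ and $\mathbb EW(x,y)^2\ge\alpha$ for all but at most $q^{1+\theta}$ pairs.

**Lemma 9.** Let $\theta\in(0,1/8]$ and $K\ge1$.

(a) There is a $(\theta,1/8)$-separating gadget with $W\in\mathcal M_1^{\rm rk}$ and correlation less than one.

(b) Let $Q\ge2$ be a power of two, and let $N\ge QK^2$ be an odd power of $Q$. There is a gadget with uniform marginals, correlation at most $\frac{Q}{(Q-1)N}$, and a fixed $W\in\mathcal M_K^{\max}$. In each row and column, $W^2$ equals $QK^2/N$ on a $1/Q$ fraction of the entries and zero on the rest.

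(c) There is $\theta'>0$, depending only on $\theta$, such that the following holds for every odd power of two $N\ge2K^2$. There is a $(\theta,2\theta'K^2/N)$-separating gadget with $W\in\mathcal M_K^{\max}$ and correlation at most $6/N$.

### 4.3 From Games to Patterns

Fix a gadget and a translation game. Add isolated vertices so that $|V_1|=|V_2|=n_0$. This preserves the value and the property of being spread.

Let $m$ be a multiple of $|H|$, let $J=H\times[m/|H|]$, and put $L=q^m$. The group $H$ acts on $J$ by translating the first component, which we write as $j+c$.

Rows are pairs $(v,x)\in V_1\times\Omega^J$, and columns are pairs $(w,y)\in V_2\times\Omega^J$. We define two distributions on entries. Both start by drawing a random constraint $(v,w,c)$.

- Under $\mu_0$, the pairs $(x_j,y_{j+c})$, $j\in J$, are drawn independently from $P$.
- Under $\nu$, the strings $x\sim P_1^J$ and $y\sim P_2^J$ are independent.

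The distribution $\mu_0$ describes the revealed entries, and $\nu$ is the candidate for large coverage.

For a $(\theta,\alpha)$-separating gadget we also define the *padded pattern*. Take the least $m$ with $2^m\ge4n_0^2|H|$, so that $L$ is polynomial in $n_0$. Append $b=\lceil2L^{3\theta}\rceil$ rows and $b$ columns, giving $n=n_0L+b$. Let $\mu$ mix $\mu_0$, with weight $0.9$, and the uniform distribution on all new entries, with weight $0.1$. Let $U$ be its support.

**Proposition 10.** Let $\theta\le1/8$. The padded pattern always satisfies $2|U|\le n^{1+4\theta}$ and $1/\nu_{\max}\ge n^{2-4\theta}$.

Suppose also that the game is spread and that $W$ takes values in a rank or max-norm class $\mathcal M$. Then there are a set $\mathcal E$ of at most $\frac32|U|$ entries and a random $M\in\mathcal M$ that vanishes on $U$, such that $\mathbb EM_{ij}^2\ge\kappa\theta\alpha$ outside $\mathcal E$. Consequently,
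$$\operatorname{cov}(U,0,\kappa\theta\alpha/4;\mathcal M)\le2|U|.$$

The next two propositions treat games of small value. In both, $s$ is independent of $H$ and $m$.

**Proposition 11.** Fix $k$, $\gamma>0$ and a gadget with correlation less than one. There is $s>0$ such that, if the game has value at most $s$, every $M\in\mathcal M^{\rm rk}_k$ with $\|M\|_{\mu_0}=0$ has $\|M\|_\nu^2\le\gamma$.

**Proposition 12.** Fix a gadget with correlation at most $\rho$, a number $\lambda>1$ with $\lambda\rho\le1/2$, and $\xi>0$. There is $s>0$ such that, if the game has value at most $s$, every real matrix $M$ satisfies
$$\|M\|_\nu^2\le\frac{\lambda}{\lambda-1}\|M\|_{\mu_0}^2+(\lambda\rho^2+\xi)\|M\|_{\max}^2 .$$

A spectral argument would give $\rho$ in place of $\rho^2$, and this difference produces the threshold $K\sqrt\gamma$. To obtain $\rho^2$, we move from $\nu$ to $\mu_0$ and continue past $\mu_0$ to a signed measure. If the game has small value, the integral of $M^2$ stays almost nonnegative along this path. A zero at $\mu_0$ must then be nearly a double zero.

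## 5 Hardness of the Coverage Problem

**Theorem 13 (Rank).** Fix $\eta\in(0,1/2)$, $k\ge1$ and $0<\gamma\le10^{-5}\eta$. Given $U$ with $2|U|\le n^{1+\eta}$, it is NP-hard to distinguish:

1. $\operatorname{cov}(U,0,10^{-5}\eta;\mathcal M_1^{\rm rk})\le2|U|$;
2. $\operatorname{cov}(U,0,\gamma;\mathcal M_k^{\rm rk})\ge n^{2-\eta}$.

**Theorem 14 (Max-norm).** For each $\eta\in(0,1/2)$ there is $c_\eta\in(0,1)$ such that the following holds for all $K\ge1$ and $0<\gamma\le c_\eta^2/K^2$. Given $\mu$ whose support satisfies $2|U|\le n^{1+\eta}$, it is NP-hard to distinguish:

1. $\operatorname{cov}(\mu,0,c_\eta K\sqrt\gamma;\mathcal M_K^{\max})\le2|U|$;
2. $\operatorname{cov}(\mu,\gamma/2,\gamma;\mathcal M_K^{\max})\ge n^{2-\eta}$.

By monotonicity, this gap holds for every $\beta\in[0,\gamma/2]$. That includes $\beta=\gamma/2$, the value used by the inefficient algorithm of [HKK+23]. In both theorems, case 2 is witnessed by the explicit matrix $\nu/\nu_{\max}$. Checking a given confidence matrix is therefore NP-hard with the same gaps in error.

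**Theorem 15 (Sharp constant).** Fix $K\ge1$ and $\delta\in(0,1)$. There are arbitrarily small $\gamma>0$, and for each of them constants $a,\beta>0$, for which it is NP-hard to distinguish:

1. $\operatorname{cov}(\mu,\beta,(1-\delta)K\sqrt\gamma;\mathcal M_K^{\max})\le n^{2-2a}$;
2. $\operatorname{cov}(\mu,\beta,\gamma;\mathcal M_K^{\max})\ge n^{2-a}$.

## 6 Conclusion

**Coverage.** In the worst case, the guarantee $|U|$ of [HKK+23] is within a factor of two of what polynomial time allows. This remains true when the whole pattern is known and coverage $n^{2-\eta}$ is available.

**Accuracy.** Under a max-norm constraint, the optimal coverage becomes attainable once the error is relaxed from $\gamma$ to $K\sqrt\gamma$. Under a rank constraint, no relaxation that tends to zero with $\gamma$ suffices.

Our sharp constant needs $\beta>0$ and comes with a smaller polynomial gap. We do not know whether it also holds at $\beta=0$ or with gap $n^{1-\eta}$.

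## A Supporting Proofs

### A.1 Proof of Lemma 6

We use two standard facts.

*Invariance* [MOO10, Theorem 3.18]. Fix a finite probability space, an orthonormal basis $\phi=(\phi_1,\phi_2,\dots)$ of its mean-zero functions, and $D$. Let $F$ be a polynomial of degree at most $D$ that is affine in each of $m$ blocks of variables, with variance at most $1$ and influences at most $\tau$. Let $Z$ be a standard Gaussian vector. Then $F(\phi(y_1),\dots,\phi(y_m))$ and $F(Z)$ can be coupled to have $L^1$ distance at most $\omega$, where $\omega\to0$ as $\tau\to0$, uniformly in $m$. (The cited theorem treats smooth test functions. Smoothing extends it to Lipschitz functions, and Kantorovich duality gives the coupling.)

*Hypercontractivity and its reverse* [OD14, Bor82]. Let $T_\sigma$ be the Gaussian noise operator with correlation $\sigma\in(0,1)$. For $f,g\ge0$,
$$\|f\|_{1-\sigma}\|g\|_{1-\sigma}\le\mathbb E[fT_\sigma g]\le\|f\|_{1+\sigma}\|g\|_{1+\sigma}.$$
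For functions with values in $[0,1]$, this gives
$$(\mathbb Ef\,\mathbb Eg)^{1/(1-\sigma)}\le\mathbb E[fT_\sigma g]\le(\mathbb Ef\,\mathbb Eg)^{1/(1+\sigma)}.\tag{1}$$

Put $\sigma=\sqrt\rho$. Choose orthonormal bases $\phi,\psi$ of the mean-zero functions on $\Omega_2,\Omega_1$, respectively. Then $A\phi=\rho B\psi$ for a matrix $B$ with $\|B\|\le1$. Below, $B$ acts separately on each block.

Write $g(y)=G(\phi(y))$ with $G$ affine in each block, and let $G_D$ be its part of degree at most $D$. The function $G(\sigma\phi(y))$ is the average of $g$ after each coordinate is resampled with probability $1-\sigma$. It therefore takes values in $[0,1]$. It is within $\sigma^D$ of $G_D(\sigma\phi(y))$ in $L^2$. By invariance, the Gaussian polynomial $F(Y)=G_D(\sigma Y)$ is within $\sigma^D+\omega$ in $L^1$ of its truncation $\bar F$ to $[0,1]$.

With $Z'$ an independent Gaussian vector, define
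$$\tilde g(Z)=\mathbb E_{Z'}\,\bar F\big(BZ+(I-BB^\top)^{1/2}Z'\big)\in[0,1].$$
This averaging and $T_\sigma$ are both $L^1$ contractions. Applied to $F$ instead of $\bar F$, they give $G_D(\rho BZ)$, because $F$ is affine in each block. Hence
$$\|T_\sigma\tilde g-G_D(\rho BZ)\|_1\le\sigma^D+\omega .$$

Now $A^{\otimes m}g(x)=G(\rho B\psi(x))$ is within $\rho^D$ in $L^2$ of $G_D(\rho B\psi(x))$, whose influences are at most $\tau$. A second use of invariance gives a coupling of $x$ and $Z$ with
$$\mathbb E\,|A^{\otimes m}g(x)-T_\sigma\tilde g(Z)|\le\zeta':=2\sigma^D+2\omega .$$
We can make $\zeta'$ arbitrarily small by choosing $D$ and then $\tau$.

Since $T_\sigma\tilde g\ge0$, part (a) follows. We also get $|\mathbb E\tilde g-\mathbb Eg|\le\zeta'$. For (b), apply the upper bound in (1) to $\mathbb E[f\mid Z]$ and $\tilde g$. For (c), let $f$ be the indicator of $A^{\otimes m}g=0$ and apply the lower bound. It gives $\mathbb Ef\,\mathbb Eg\le(\zeta')^{1-\sigma}+\zeta'$. ∎

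### A.2 Proof of Proposition 8

Start from a 4-to-1 game with alphabets $\Lambda_1,\Lambda_2$. Let $p=1/100$, let $I$ be a large constant, and extend the projections by $\pi_e(a,i)=(\pi_e(a),i)$ for $i\in[I]$. We use strings over $H\cup\{\bot\}$, where $\bot$ means erased. The group $H$ acts on strings by translating all unerased symbols.

**Construction.** Draw a constraint $e$ with ends $v,w$. Then draw a string $x$ indexed by $\Lambda_1\times[I]$ and strings $z,y$ indexed by $\Lambda_2\times[I]$, as follows.

1. Each symbol of $x$ is independently uniform in $H$ with probability $p$, and erased otherwise.
2. For each $j$, take the symbols of $x$ on $\pi_e^{-1}(j)$ and pad them to exactly four with fresh symbols of the same law. If all four are erased, $z_j$ is uniform in $H$. If exactly one is unerased, $z_j$ copies it. Otherwise $z_j=\bot$.
3. Obtain $y$ by erasing each symbol of $z$ independently with probability $p/10$.

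The pairs $(z_j,y_j)$ are i.i.d., with a law that does not depend on $e$, and
$$\Pr[y_j=\bot]\le6p^2+p/10<p/5 .$$
The operator $Ag(y_j)=\mathbb E[g(z_j)\mid y_j]$ has correlation at most $\rho=\sqrt{1-p/10}$. Indeed, this is the exact value if we also condition on whether step 3 erased the symbol.

Call $x$ *typical* if, for every $a$, at least $pI/2$ of the symbols $x_{a,i}$ are unerased. Call $y$ *typical* if, for every $a$, at most $pI/4$ of the symbols $y_{a,i}$ are erased. For $I$ large in terms of the alphabets, both are typical with probability at least $1/2$.

The vertices of the new game are the pairs $(v,x)$ and $(w,y)$ with typical strings. To draw a constraint, draw $e,x,y$ conditioned on typicality, draw independent uniform $h,h'\in H$, and require
$$\ell(w,y+h')-h'=\ell(v,x+h)-h .$$

**Completeness.** Let $\ell_0$ satisfy the original game. Choose $i\in[I]$ uniformly, and set
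$$\ell(v,x)=x_{\ell_0(v),i},\qquad \ell(w,y)=y_{\ell_0(w),i},$$
where $\bot$ means unlabeled. By step 2, whenever $x_{a,i}$ and $y_{\pi_e(a),i}$ are both unerased they are equal. So $\ell$ is a partial solution. By typicality, any two vertices on opposite sides are both labeled for at least $pI/2-pI/4=\kappa I$ choices of $i$.

**Soundness.** Fix a labeling $\ell$ and extend it arbitrarily to atypical strings. Its value is at most twice the acceptance probability of the unconditioned test.

For $t\in H$, put $f_{v,t}(x)=\Pr_h[\ell(v,x+h)-h=t]$, and define $f_{w,t}(y)$ in the same way. The laws of $x$ and $y$ are translation invariant, so these functions have mean $\delta=1/|H|$.

Let $g_{e,t}(z)=\mathbb E[f_{v,t}(x)\mid z,e]$, and let $g_{w,t}$ be its average over the constraints $e$ at $w$. The acceptance probability is
$$\mathbb E_w\sum_{t\in H}\mathbb E\big[f_{w,t}\cdot A^{\otimes|\Lambda_2|I}g_{w,t}\big].$$
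Take $D,\tau$ from Lemma 6 with $\zeta=\delta^2$. If every $g_{w,t}$ is regular, part (b) bounds the sum over $t$ by
$$2\delta^{(1-\sqrt\rho)/(1+\sqrt\rho)}+\delta .$$
Since $\rho$ is an absolute constant, we can fix $H$ so that this is at most $s/4$.

Otherwise call $w$ *bad*, and pick $t,j$ with $\operatorname{Inf}_j^{\le D}(g_{w,t})>\tau$. By convexity, at least a $\tau/2$ fraction of the constraints $e$ at $w$ have $\operatorname{Inf}_j^{\le D}(g_{e,t})\ge\tau/2$.

Conditional expectation on $z$ is a contraction and acts independently on the fibers of $\pi_e$. So $g_{e,t}^{S'}$ is the image of $\sum_{\pi_e(S)=S'}f_{v,t}^S$, and
$$\operatorname{Inf}_j^{\le D}(g_{e,t})\le\sum_{j'\in\pi_e^{-1}(j)}\operatorname{Inf}_{j'}^{\le4D}(f_{v,t}).$$
For the constraints just described, some $j'\in\pi_e^{-1}(j)$ therefore has influence at least $\tau/8$.

For each $v$, list all $j'$ with $\operatorname{Inf}_{j'}^{\le4D}(f_{v,t})\ge\tau/8$ for some $t$. The list has at most $32D/\tau$ elements, because $\sum_t\|f_{v,t}\|_2^2\le1$. Label $v$ by the first component of a random element of its list, and label each bad $w$ by the first component of its $j$. Label the remaining vertices arbitrarily. In expectation this satisfies at least a $\Pr[w\text{ bad}]\cdot\tau^2/(64D)$ fraction of the original constraints.

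Apply Theorem 4 with soundness $s\tau^2/(256D)$, and choose $I$ last. Then $\Pr[w\text{ bad}]\le s/4$, and the new game has value at most $2(s/4+s/4)=s$. ∎

### A.3 Proof of Lemma 9

**(a)** Take $\Omega=\mathbb Z_q$ with $q^\theta\ge4$, and let $P$ be uniform on the pairs with $y-x\in\{0,1\}$. The correlation is $\cos(\pi/q)<1$. For a uniformly random $S\subseteq\mathbb Z_q$, put
$$W(x,y)=\mathbf 1[x\in S]\cdot\mathbf 1[y\notin S,\ y-1\notin S].$$
This matrix has rank at most one and vanishes on the $2q$ pairs in the support of $P$. On every other pair it equals one with probability $1/8$.

**(b)** Let $\operatorname{Tr}:\mathbb F_N\to\mathbb F_2$ be the trace. For $a\ne0$, consider the Gold sum
$$\Sigma(a,b)=\sum_{z\in\mathbb F_N}(-1)^{\operatorname{Tr}(az^{Q+1}+bz)}.$$
Square it, and write the two summation variables as $z$ and $z+t$. The terms involving $z$ in the exponent are
$$\operatorname{Tr}\big(a(z^Qt+zt^Q)\big)=\operatorname{Tr}\big(z^Q(at+a^Qt^{Q^2})\big).$$
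The sum over $z$ therefore vanishes unless $t$ lies in the additive group
$$R_a=\{t:at=a^Qt^{Q^2}\}=\{t:at^{Q+1}\in\mathbb F_Q\}.$$
Hence
$$\Sigma(a,b)^2=N\sum_{t\in R_a}(-1)^{\operatorname{Tr}(at^{Q+1}+bt)}.\tag{2}$$

Since $N$ is an odd power of $Q$, we have $N-1\equiv-2\pmod{Q+1}$. As $Q+1$ is odd, $t\mapsto t^{Q+1}$ is a bijection, and $|R_a|=Q$. The exponent in (2) is additive on $R_a$, so $\Sigma(a,b)^2\in\{0,NQ\}$.

Fix $a_0$ of trace one. Let $\Omega=\ker(\operatorname{Tr})\times\mathbb F_N$, and put
$$W\big((a,b),(a',b')\big)=\frac KN\,\Sigma(a_0+a+a',\,b+b').$$
This is $K/N$ times an inner product of two sign vectors of length $N$, one determined by the row and one by the column. So $\|W\|_{\max}\le K$. Also $W^2\in\{0,QK^2/N\}\subseteq[0,1]$.

Let $\chi(a,b)=\Sigma(a_0+a,b)^2/(NQ)\in\{0,1\}$. Consider a character of $\Omega$ whose second factor is $(-1)^{\operatorname{Tr}(bt)}$. We read off the corresponding Fourier coefficient of $\chi$ from (2).

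- If $t=0$, it is $1/Q$ for the trivial character and zero otherwise.
- If $t\ne0$, only those $a$ with $a_0+a\in t^{-(Q+1)}\mathbb F_Q$ contribute. At most $Q/2$ elements of this additive group have trace one. The coefficient thus has magnitude at most $\frac1Q\cdot\frac{Q/2}{N/2}=\frac1N$.

Let $P$ be uniform on the zeros of $W$. Its density with respect to the uniform distribution is $(1-\chi(x+y))/(1-1/Q)$. This gives uniform marginals and the stated correlation.

**(c)** Let $(\Omega_0,P_0,W_0)$ be the gadget from (b) with $Q=2$, and put $\rho_0=2/N$. We subsample a high power of it.

For $x,y\in\Omega_0^d$, put $h(x,y)=2^d$ if $W_0(x_l,y_l)=0$ for all $l$, and $h(x,y)=0$ otherwise. This is the density of $P_0^{\otimes d}$, which has correlation at most $\rho_0$. Let $q=d^32^d$, and draw independent uniform points $x^1,\dots,x^q,y^1,\dots,y^q$. Each event below has probability tending to one as $d\to\infty$.

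By the Chernoff bound and a union bound, all $x,y\in\Omega_0^d$ satisfy
$$\frac1q\sum_jh(x,y^j)\in[0.9,1.1],\qquad\frac1q\sum_ih(x^i,y)\in[0.9,1.1].\tag{3}$$

We next use the matrix Chernoff bound [Tro12]. Let $u_1,\dots,u_q$ be i.i.d. vectors in dimension $d'$, with $\|u_i\|^2\le B$ and $\|\mathbb Eu_iu_i^\top\|\le v$. Then $\|\frac1q\sum u_iu_i^\top\|\le2v$, except with probability $d'e^{-qv/(3B)}$.

Apply it first to the functions $h(\cdot,y^j)-1\in L^2(\Omega_0^d)$, with $B=2^d$ and $v=\rho_0^2$. Taking adjoints, the vector $u_x=q^{-1/2}(h(x,y^j)-1)_{j\le q}$ satisfies $\|\mathbb E_xu_xu_x^\top\|\le2\rho_0^2$. By (3), $\|u_x\|^2\le2^{d+1}$. A second application, to $u_{x^1},\dots,u_{x^q}$, gives
$$\Big\|\Big(\frac{h(x^i,y^j)-1}{q}\Big)_{i,j}\Big\|\le2\rho_0 .\tag{4}$$

Let $\Omega=[q]$ and $P(i,j)\propto h(x^i,y^j)$. By (3), its marginal atoms lie in $(0,2/q]$. Its correlation is the second singular value of the matrix $(h(x^i,y^j)/q)$ after rows and columns are divided by the square roots of their sums. By (3) and (4), this normalized matrix is within $2\rho_0/0.9\le6/N$ of a rank-one matrix.

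Finally, put $W(i,j)=W_0(x^i_l,y^j_l)$ for a uniform $l\in[d]$. Choose $\theta'\in(0,1/2)$ with binary entropy at most $\theta/2$. A pair has $\mathbb EW(i,j)^2<2\theta'K^2/N$ only if fewer than $\theta'd$ of its $d$ values are nonzero. This has probability at most $2^{-d+\theta d/2}$. The expected number of such pairs is at most $qd^32^{\theta d/2}=o(q^{1+\theta})$, and Markov's inequality finishes the proof. ∎

The gadgets have constant size and can be built into the reductions, which are therefore deterministic.

### A.4 Proof of Proposition 10

Since $q^\theta\ge4$, we have $16\le4^m\le L^\theta$. Let $\mathcal B\subseteq\Omega^2$ be the set of pairs with $\mathbb EW^2<\alpha$. It contains the support of $P$.

Call an entry $((v,x),(w,y))$ *exceptional* if, for some $c\in H$, at least $(1-\theta)m$ of the pairs $(x_j,y_{j+c})$ lie in $\mathcal B$. Choosing $v,w,c$, then the positions of these pairs, and then the symbols, we count at most
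$$n_0^2|H|\cdot2^m\cdot q^{(1+\theta)m+\theta m}\le L^{1+3\theta}\le bn/2$$
exceptional entries.

Let $\mathcal E$ consist of the exceptional entries and the padding entries. There are between $bn$ and $2bn$ padding entries, and all lie in $U$. Thus $U\subseteq\mathcal E$ and $|\mathcal E|\le\frac32|U|$. Moreover,
$$2|U|\le5bn\le15L^{3\theta}n\le n^{1+4\theta}.$$
Also $n\le4n_0L\le L^{1+\theta/2}$, so
$$1/\nu_{\max}\ge(q/2)^{2m}\ge L^{2-\theta}\ge n^{2-2\theta}.$$

Now suppose that the game is spread. Independently draw its partial solution $\ell$, a uniform $j\in J$, and $W$. Put
$$M\big((v,x),(w,y)\big)=W\big(x_{j+\ell(v)},\,y_{j+\ell(w)}\big)\tag{5}$$
when $v$ and $w$ are labeled, and put zero in all other entries. This matrix arises from $W$ by repeating rows and columns and adding zero rows and columns, so $M\in\mathcal M$.

If a constraint $(v,w,c)$ has both ends labeled, then $\ell(w)=\ell(v)+c$. For any entry generated by this constraint under $\mu_0$, the argument of $W$ in (5) therefore lies in the support of $P$. Hence $M$ vanishes on $U$.

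Consider an entry outside $\mathcal E$. Its two vertices are labeled with probability at least $\kappa$. Given such an $\ell$, the argument of $W$ lies outside $\mathcal B$ for at least a $\theta$ fraction of the $j$. So $\mathbb EM^2\ge\kappa\theta\alpha$ at this entry.

If $C$ is feasible at error $\kappa\theta\alpha/4$, averaging its constraints over $M$ gives $\|C\|_1-|\mathcal E|\le\|C\|_1/4$. Thus $\|C\|_1\le\frac43|\mathcal E|\le2|U|$. ∎

### A.5 Proofs of Propositions 11 and 12

For $y\in\Omega^J$, define $y^c$ by $y^c_{j+c}=y_j$. For a function $g$ on columns, let $g_v(y)$ be the average of $g(w,y^c)$ over the constraints $(v,w,c)$ at $v$. For a function $f$ on rows, write $f_v=f(v,\cdot)$. With $v$ the left end of a random constraint,
$$\mathbb E_{\mu_0}[fg]=\mathbb E_v\,\mathbb E[f_v\cdot A^{\otimes m}g_v],\qquad\mathbb E_\nu[fg]=\mathbb E_v[\mathbb Ef_v\cdot\mathbb Eg_v].\tag{6}$$

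If $g$ takes values in $[0,1]$ and the game has value at most $s$, then
$$\Pr_v[g_v\text{ is not }(D,\tau)\text{-regular}]\le4Ds/\tau^2.\tag{7}$$
To see this, label each irregular $v$ by the $H$-component of a coordinate $j$ of influence above $\tau$. By convexity, at least a $\tau/2$ fraction of the constraints at $v$ have $\operatorname{Inf}^{\le D}_{j+c}(g(w,\cdot))\ge\tau/2$. Each $w$ has at most $2D/\tau$ coordinates with this much influence. Label $w$ by the $H$-component of a random one, if there is one. In expectation this satisfies at least a $\tau^2/(4D)$ fraction of the constraints at irregular vertices, which proves (7).

**Proof of Proposition 11.** The columns of $M$ lie in the $\ell_\infty$ unit ball of a space of dimension at most $k$. Put $r=\sqrt{\gamma/2}$. By the volume bound, the columns can be partitioned into at most $B=(1+4/r)^k$ classes of $\ell_\infty$ diameter at most $r$.

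Let $g$ be the indicator of a class. If $A^{\otimes m}g_v(x)>0$, then row $(v,x)$ meets the support of $\mu_0$ in a column of this class. Since $M$ is zero there, $|M|\le r$ in that row on the whole class. Summing over classes, and using (6), (7) and Lemma 6(c),
$$\|M\|_\nu^2\le r^2+\sum_g\mathbb E_v\big[\mathbb Eg_v\cdot\Pr[A^{\otimes m}g_v=0]\big]\le\frac\gamma2+B\Big(\zeta+\frac{4Ds}{\tau^2}\Big).$$
Choose $\zeta$, and then $s$, so that this is at most $\gamma$. ∎

**Proof of Proposition 12.** By scaling, assume that $M((v,x),(w,y))=\langle u_{v,x},u'_{w,y}\rangle$, with all vectors in a unit ball.

*Step 1: discretization.* Apply to all vectors one random matrix with $d$ rows and independent $N(0,1/d)$ entries. Each inner product, including each squared norm, keeps its expectation and has variance at most $2/d$. Shrink the vectors back into the unit ball. Then round the row vectors to a fixed finite $d^{-1/2}$-net $\mathcal N$ of that ball.

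Each entry changes by $O(d^{-1/2})$ in expectation. For some outcome, both $\|M\|_\nu^2$ and $\|M\|_{\mu_0}^2$ therefore change by $O(d^{-1/2})$. Taking $d$ large in terms of $\lambda$ and $\xi$, it suffices to prove the bound with $\xi/2$ in place of $\xi$ when all row vectors lie in $\mathcal N$.

*Step 2: a path through $\nu$ and $\mu_0$.* Put $F=uu^\top$ on rows and $G=u'u'^\top$ on columns. These matrices have Frobenius norm at most one, and $M^2=\langle F,G\rangle$ entrywise. Define
$$A_tg=\mathbb Eg+t(Ag-\mathbb Eg),\qquad\Phi(t)=\mathbb E_v\,\mathbb E\langle F_v,A_t^{\otimes m}G_v\rangle .$$
By (6), $\Phi(0)=\|M\|_\nu^2$ and $\Phi(1)=\|M\|_{\mu_0}^2$.

Expanding by Efron–Stein degree gives $\Phi(t)=\sum_ic_it^i$, where
$$|c_i|\le\rho^i\,\mathbb E_v\sum_{|S|=i}\|F_v^S\|_2\|G_v^S\|_2 .$$
By Cauchy–Schwarz, $\sum_i|c_i|\rho^{-i}\le1$.

*Step 3: the path stays almost nonnegative.* For $u\in\mathcal N$, let $g^u(w,y)=\langle u,u'_{w,y}\rangle^2\in[0,1]$. If row $(v,x)$ carries the vector $u$, the integrand of $\Phi(\lambda)$ at that row is $A_\lambda^{\otimes m}g_v^u(x)$.

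The operator $A_\lambda$ has correlation at most $\lambda\rho\le1/2$. Use Lemma 6(a) when $g_v^u$ is regular, and $\|A_\lambda^{\otimes m}g_v^u\|_2\le1$ otherwise. With (7), this gives
$$\Phi(\lambda)\ge-\sum_{u\in\mathcal N}\mathbb E_v\,\mathbb E\max(0,-A_\lambda^{\otimes m}g_v^u)\ge-|\mathcal N|\Big(\zeta+\frac{4Ds}{\tau^2}\Big).$$
Choose $\zeta$, and then $s$, so that $\Phi(\lambda)\ge-(\lambda-1)\xi/2$.

*Step 4: cancelling the linear term.* We have the identity
$$\Phi(0)=\frac{\lambda\Phi(1)-\Phi(\lambda)}{\lambda-1}+\sum_{i\ge2}c_i\frac{\lambda^i-\lambda}{\lambda-1}.$$
For $i\ge2$,
$$\rho^i\,\frac{\lambda^i-\lambda}{\lambda-1}\le\lambda\rho^2(i-1)(\lambda\rho)^{i-2}\le\lambda\rho^2 .$$
Hence $\Phi(0)\le\frac\lambda{\lambda-1}\Phi(1)+\xi/2+\lambda\rho^2$. ∎

### A.6 Proofs of Theorems 13, 14 and 15

In each proof we choose the gadget first, then $s$, then $H$, and finally $m$.

**Proof of Theorem 13.** Let $\theta=\eta/4$. Take the gadget of Lemma 9(a), take $s$ from Proposition 11, and build the padded pattern from a game given by Proposition 8.

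If the game is spread, Proposition 10 gives case 1, because $\kappa\theta/32\ge10^{-5}\eta$. If its value is at most $s$, then $\nu/\nu_{\max}$ is feasible by Proposition 11. Its coverage is at least $n^{2-\eta}$, which gives case 2. ∎

**Proof of Theorem 14.** Let $\theta=\eta/4$ and $c_\eta=\kappa\theta\theta'/320$, with $\theta'$ from Lemma 9(c). Choose an odd power of two $N$ with
$$40K/\sqrt\gamma\le N<160K/\sqrt\gamma .$$
Then $N\ge40K^2$. Lemma 9(c) supplies a gadget with $\rho=6/N$ and $\alpha\ge\theta'K\sqrt\gamma/80$. Take $s$ from Proposition 12, with $\lambda=3$ and $\xi=\gamma/(20K^2)$. Build the padded pattern from a game given by Proposition 8.

If the game is spread, Proposition 10 gives case 1. If its value is at most $s$, every $M\in\mathcal M_K^{\max}$ with $\|M\|_\mu^2\le\gamma/2$ satisfies
$$\|M\|_\nu^2\le\frac32\cdot\frac{\gamma/2}{0.9}+\frac{108K^2}{N^2}+\frac\gamma{20}\le\gamma .$$
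So $\nu/\nu_{\max}$ witnesses case 2. ∎

**Proof of Theorem 15.** Choose $\lambda>1$ with $\lambda^{-4}\ge1-\delta$, and a power of two $Q$ with $Q/(Q-1)\le\lambda$. Take the gadget of Lemma 9(b) for any sufficiently large odd power $N$ of $Q$. Put
$$\rho=\lambda/N,\qquad\alpha=K^2/N,\qquad\gamma=\lambda^4K^2/N^2 .$$
Since $\lambda\rho^2K^2<\gamma$, we can choose $\beta,\xi>0$ with
$$\frac{\lambda\beta}{\lambda-1}+(\lambda\rho^2+\xi)K^2\le\gamma .$$
Take $s\le\beta$ small enough for Proposition 12, and a game from Theorem 5. Use $\mu=\mu_0$ without padding, so that $n=n_0L$.

The mean of $W^2$ over uniform pairs is $\alpha$. By Hoeffding's inequality, there is $a\in(0,1)$, independent of $m$, such that the average over $m$ independent uniform pairs is below $\alpha/\lambda$ with probability at most $L^{-3a}$. Choose the least multiple $m$ of $|H|$ with
$$L^a\ge\frac\lambda{\lambda-1}|H|\,n_0^2 .$$
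The instance has polynomial size.

If the game has value at most $s$, then $\nu/\nu_{\max}$ is feasible at error $\gamma$. The marginals are uniform, so its coverage is at least $L^2=n^2/n_0^2\ge n^{2-a}$.

Suppose instead that a labeling $\ell$ has value at least $1-s$. Every matrix (5) then lies in $\mathcal M_K^{\max}$ and has $\|M\|_\mu^2\le s\le\beta$. Let $\mathcal E$ be the set of entries for which, for some $c\in H$, the average of $W(x_j,y_{j+c})^2$ over $j$ is below $\alpha/\lambda$. Then $|\mathcal E|\le|H|n_0^2L^{2-3a}$, and $\mathbb E_jM^2\ge\alpha/\lambda$ outside $\mathcal E$.

Any $C$ that is feasible at error $\alpha/\lambda^2$ therefore satisfies $\|C\|_1-|\mathcal E|\le\|C\|_1/\lambda$. Thus
$$\|C\|_1\le\frac\lambda{\lambda-1}|\mathcal E|\le L^{2-2a}\le n^{2-2a}.$$
Since $\alpha/\lambda^2=\lambda^{-4}K\sqrt\gamma\ge(1-\delta)K\sqrt\gamma$, this gives case 1. ∎

### A.7 Proofs of Corollaries 2 and 3

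For Corollary 2, we may decrease $\gamma$ so that Theorem 13 applies. Run the algorithm on the pattern built for Theorem 13 or 14, respectively, with all revealed values equal to zero. Put $\varepsilon_0=\kappa\theta\alpha/4$. In both corollaries the algorithm is $\varepsilon$-reliable for some $\varepsilon\le\varepsilon_0/20$.

Suppose that the game is spread. Let $M^\star$ be the random matrix of Proposition 10, multiplied by an independent random sign. It vanishes on $U$, so the run is also a run on $M^\star$, and the output is independent of $M^\star$.

By reliability, the expected average error on $C$ is at most $\varepsilon+4\varepsilon$, where we count the error as zero if $C=0$. On the other hand, fix any output with $\|C\|_1>2|U|$. At least a quarter of its mass lies outside $\mathcal E$. At each such entry the random sign gives
$$\mathbb E(\hat M_{ij}-M^\star_{ij})^2\ge\mathbb E(M^\star_{ij})^2\ge4\varepsilon_0 .$$
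So this output has expected average error at least $\varepsilon_0$. It follows that
$$\Pr\big[\|C\|_1>2|U|\big]\le5\varepsilon/\varepsilon_0\le1/4 .$$

Games of value at most $s$ produce patterns of the kind named in the corollaries. If the algorithm stalled on only finitely many of these, the same probability would exceed $1/2$ on all the others. Repeating the test would then solve the NP-hard problem of Proposition 8 in randomized polynomial time. ∎
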